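# Solving lexicographic convex polynomial programs of bounded depth in polynomial time, without constraint qualification

Claude

*Autonomous unpublished manuscript*

We study the lexicographic convex program

$$\text{(P)}\qquad \operatorname{lexmin}\ \big(f_1(x),\dots,f_k(x)\big),$$

where each $f_j$ is a finite maximum of convex polynomials on $R^n$ of degree at most $d$. Ordinary constrained programs are the case $k=2$. The *depth* of (P) is the length of the longest chain of intersections of the lineality spaces of these polynomials, omitting those $f_j$ that are a single quadratic. Given rational data and a bound $s$ on the depth, we decide whether (P) has a solution and compute a point within distance $\delta$ of its least-norm solution. The time is polynomial in the input length, $d^s$ and $\log(1/\delta)$. No constraint qualification, growth condition or boundedness is assumed, and the numbers of objectives and of linear constraints are unrestricted. The main tool is a stability theorem for faithfully convex programs on a polytope. For polynomials, its Hölder exponent does not depend on $k$. Exponential dependence on $s$ cannot be avoided.

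*Key words:* Faithfully Convex, Lexicographic Program, Directions of Constancy, Slater's Condition, Stability, Solution Bounds, Polynomial Time.

## 1. Introduction

Our subject is the program

$$\text{(P)}\qquad \operatorname{lexmin}\ \big(f_1(x),\dots,f_k(x)\big),\quad x\in\Omega,$$

in which $f_1$ is minimized over $\Omega$, then $f_2$ is minimized over the minimizers of $f_1$, and so on. Each $f_j$ is a finite maximum of faithfully convex functions, for example of convex polynomials. Taking $f_1=\max(0,g_1,\dots,g_m)$ and $f_2=f$ gives the ordinary program with objective $f$ and consistent constraints $g_i\le 0$.

Ben-Tal, Ben-Israel and Zlobec [5] characterized optimality for the ordinary program without a constraint qualification. Borwein and Wolkowicz [7] treated cone constraints by separating the constraints that vanish on the whole feasible set from those that admit a Slater point. For faithfully convex functions, the former confine the feasible set to an affine subspace parallel to their directions of constancy. These characterizations need the exact equality set, which an arbitrarily small change in the right-hand side can alter. The difficulty is most pronounced in (P). There each objective passes on to the next a constraint that has no Slater point and, in general, an irrational right-hand side. We ask whether such programs can nevertheless be solved efficiently.

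Convex quadratic programs with linear constraints are solvable in polynomial time [13]. Bounds on solutions of convex polynomial systems go back to Tarasov and Khachiyan [20, 12]. Recently Slot, Steurer and Wiedmer [19] minimized one convex polynomial over a polyhedron in polynomial time, to a prescribed accuracy in *value*. Approximating an optimal *point* is a stronger requirement; see [8] for this distinction. With two general smooth convex objectives, even the optimal value is beyond the usual first-order methods [23]. Priorities can be replaced by weights in linear programming, but not in general [18]. Lexicographic max-min solutions are stable on polytopes, but not on all compact convex sets [1].

For a single system of inequalities, continuity results are given in [3] and Hölder error bounds in [21, 6]. The sharp exponent $d^{-\min(m,n)}$ for $m$ convex polynomials is due to Yi, Li and Pong [22]. A Hölder bound applied to one objective after another gives an exponent that is exponentially small in $k$, and so cannot give a polynomial algorithm.

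We show that this loss does not occur. Only one number matters: the depth $s$ of the arrangement of lineality spaces. Affine functions and quadratic objectives contribute nothing to it, and any number of strictly convex functions together contribute at most one. Our main result, Theorem 5.1, approximates the least-norm solution of a polynomial program (P) in time polynomial in its size, $d^s$ and the number of digits required. For fixed degree and input length $\ell$, the time is therefore polynomial when there are

- any number of linear constraints,
- any number of linear and convex quadratic objectives, and
- $O(\log \ell)$ further convex polynomial constraints or objectives.

To our knowledge, polynomial-time approximation of an optimal point is new already for one quartic objective and one quartic constraint.

The proofs follow the division of constraints in [7], but at a finite resolution. Some constraints are kept exactly, by moving along their directions of linearity. For the others, a midpoint serves as a Slater point. When this fails, one more constraint joins the first group, which can happen at most $s$ times. The algorithm never computes this division.

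Three limitations should be stated. Convexity is assumed, not tested. A bound on the depth is part of the input. The output is close to a true solution but need not satisfy nonlinear constraints exactly, and we do not decide exact feasibility.

Section 2 defines the depth and gives a quantitative form of faithful convexity. Section 3 proves the stability theorem (Theorem 3.1) and derives a characterization of optimality. Section 4 bounds the size of solutions (Theorem 4.1). Section 5 gives the algorithm and its consequences. Section 6 contains examples showing the role of each hypothesis.

## 2. Preliminaries

Throughout, $\Omega$ is either $R^n$ or a nonempty polytope $\{x: Ax\le e\}$, and

$$f_j=\max_{i\in T_j} g_i,\qquad j=1,\dots,k,$$

where the $T_j$ are disjoint, finite and nonempty. We call the $f_j$ *levels* and the $g_i$ *pieces*. Put

$$Z_0=\Omega,\qquad v_j=\inf_{Z_{j-1}}f_j,\qquad Z_j=\{x\in Z_{j-1}: f_j(x)\le v_j\}.$$

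The solution set of (P) is $Z=Z_k$.

Each piece is a finite convex function on $R^n$ and is *faithfully convex* [16]: if it is affine on a segment, then it is affine on the line through that segment. The directions of such lines, with $0$, form the *lineality space* $L_i$ of $g_i$. Let $P_i$ be the orthogonal projector onto $L_i^\perp$. By [15, Theorem 8.8] there is $a_i\in L_i$ with

$$g_i(x)=g_i(P_ix)+\langle a_i,x\rangle\quad\text{for all }x. \tag{2.1}$$

The cone of directions of constancy used in [7] is $L_i\cap a_i^\perp$. The *midpoint gap*

$$\Delta_i(y,z)=\tfrac12 g_i(y)+\tfrac12 g_i(z)-g_i\big(\tfrac12(y+z)\big)$$

is nonnegative, and faithful convexity says that

$$\Delta_i(y,z)=0\quad\text{if and only if}\quad P_iy=P_iz. \tag{2.2}$$

A level is *quadratic* if it has only one piece and that piece is a polynomial of degree two. Let $T^*$ index the pieces of all other levels.

The *depth* of a family of pieces is the largest $r$ for which it has members $i_1,\dots,i_r$ with

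$$R^n\supsetneq L_{i_1}\supsetneq L_{i_1}\cap L_{i_2}\supsetneq\dots\supsetneq L_{i_1}\cap\dots\cap L_{i_r}.$$

The depth of (P) is that of $T^*$, and $s$ always denotes an upper bound for it. The depth is at most $n$, and at most the number of nonaffine pieces in $T^*$. Adding one piece to a family raises its depth by at most one.

For $I\subset T^*$, the *closure* of $I$ is

$$\bar I=\Big\{i\in T^*: L_i\supset\bigcap_{t\in I}L_t\Big\},$$

and $I$ is *closed* if $I=\bar I$. The smallest closed set $\bar\emptyset$ consists of the affine pieces. Starting from it, the operation

$$I\ \longmapsto\ \overline{I\cup\{i\}},\qquad i\in T^*\setminus I, \tag{2.3}$$

can be performed at most $s$ times, since it strictly decreases $\bigcap_{t\in I}L_t$.

We use Hoffman's theorem [11] in the following form.

**Lemma 2.1.** *There is $H\ge1$, depending only on the $P_i$, the $a_i$ and $A$, with the following property. Consider a consistent system of equations $P_iu=q_i$ and inequalities $\langle r,u\rangle\le\beta$, where each $r$ is, up to sign, one of the $a_i$, a row of some $P_i$, or a row of $A$. It has a solution with $\|u\|$ at most $H$ times the largest of the numbers $0$, $\|q_i\|$ and $-\beta$.*

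By [17, Theorem 10.5], one may take $H=\max(1,n^{3/2}\nu)$, where $\nu$ bounds the entries of the inverses of all nonsingular square matrices cut from these rows.

Applying the lemma to the system $P_iu=P_ih$, $i\in I$, gives

$$\|P_th\|\le H\max_{i\in I}\|P_ih\|\qquad\text{for } t\in\bar I, \tag{2.4}$$

because $P_th=P_tu$ for every solution $u$.

Now let $\ell\ge \max(n,2)$. A convex polynomial has *size at most $\ell$* if

- its degree is at most $\ell$;
- its coefficients are at most $2^\ell$ in absolute value; and
- the coefficients of its nonconstant monomials are rational, with a common denominator at most $2^\ell$.

The constant term may be irrational. The program (P) has size at most $\ell$ if $k\le\ell$ and all its pieces have size at most $\ell$. The number of pieces is unrestricted. We let $d$, with $2\le d\le\ell$, bound the degrees.

The letter $c$ denotes an absolute constant and $\Gamma$ a number of the form $2^{\ell^c}$. Both may change from one occurrence to the next. Note that $\Gamma^\ell$ is again of this form, and that a piece of size at most $\ell$ satisfies

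$$|g(x)|,\ \|\nabla g(x)\|\le\Gamma(1+\|x\|)^d,\qquad g(x)\ge-\Gamma(1+\|x\|). \tag{2.5}$$

The next lemma makes (2.2) quantitative. It is related to the quadratic lower bounds in [2, 19], but we give a direct proof.

**Lemma 2.2.** *Let $g$ be a convex polynomial of size at most $\ell$, with associated $L,P,a,\Delta$, and let $M=\int_{[0,1]^n}\nabla^2g(u)\,du$.*

(a) *The entries of $P$ and $a$ are rationals of length at most $\ell^c$, and*

$$\Gamma^{-1}\|Ph\|^2\le\langle h,Mh\rangle\le\Gamma\|Ph\|^2\quad\text{for all }h.$$

*Consequently $H\le\Gamma$ for a program of size at most $\ell$ on $R^n$ or on a cube $[-R,R]^n$.*

(b) *For all $y,z\in R^n$,*

$$\|P(z-y)\|\le\Gamma(1+\|y\|)^{d/2}\max\{\Delta(y,z)^{1/d},\,\Delta(y,z)^{1/2}\}.$$

**Proof.** (a) The nonnegative polynomial $u\mapsto\langle h,\nabla^2g(u)h\rangle$ has integral zero over the cube exactly when it vanishes identically. Hence $L=\ker M$.

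The entries of $M$ are at most $\Gamma$ in absolute value and have a common denominator at most $2^\ell(d!)^n$. The product of the nonzero eigenvalues of a nonzero positive semidefinite integer matrix is a positive integer. This gives the two-sided estimate.

If the columns of $M$ forming a basis of its range are collected in $B$, then $P=B(B^TB)^{-1}B^T$ and $a=\nabla g(0)-P\nabla g(0)$. Cramer's rule bounds their lengths, and also bounds $\nu$.

(b) Lagrange interpolation at the points $0,1/d,\dots,1$ shows the following. If a polynomial of degree at most $d$ is bounded by $1$ on $[0,1]$, then the absolute values of its coefficients sum to at most $c_d=(d+1)(2d)^d$.

Put $h=z-y$, $\Delta=\Delta(y,z)$, and

$$r(u)=g(u)-g(y)-\langle\nabla g(y),u-y\rangle\ge0,\qquad \phi(t)=r(y+th).$$

The concave function $t\phi(1)-\phi(t)$ vanishes at $0$ and $1$ and equals $\Delta$ at $\frac12$. It therefore lies between $0$ and $2\Delta$ on $[0,1]$. Since $\phi$ has no terms of degree less than two,

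$$\phi(t)\le 2c_d\,\Delta\max(t^2,t^d)\qquad\text{for }t\ge0.$$

Choose $\theta>0$ with $\Delta\max(\theta^2,\theta^d)\le1$. For $u\in[0,1]^n$ and $t\in[0,1]$, convexity and (2.5) give

$$0\le r(u+t\theta h)\le\tfrac12\phi(2t\theta)+\tfrac12r(2u-y)\le\Gamma(1+\|y\|)^d.$$

The coefficient of $t^2$ in $r(u+t\theta h)$ is $\frac12\theta^2\langle h,\nabla^2g(u)h\rangle$, so it too is at most $\Gamma(1+\|y\|)^d$. Integrating over $u$ and using (a), we get

$$\theta^2\|Ph\|^2\le\Gamma(1+\|y\|)^d.$$

Take $1/\theta=\max(\Delta^{1/d},\Delta^{1/2})$, or let $\theta\to\infty$ if $\Delta=0$. ∎

## 3. Stability and characterization of optimality without constraint qualification

In this section $\Omega$ is a polytope, so $Z\neq\emptyset$. The pieces are arbitrary faithfully convex functions.

Call $x\in\Omega$ *$\eta$-optimal* if, for every $p=1,\dots,k$,

$$f_p(x)\le f_p(u)+\eta\quad\text{whenever } u\in\Omega \text{ and } f_j(u)\le f_j(x)\text{ for all }j<p. \tag{3.1}$$

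The $0$-optimal points are the solutions of (P). The definition does not mention the unknown values $v_j$, and we shall see that $\eta$-optimal points are easy to produce.

An *$\eta$-perturbation* (P′) of (P) is obtained by adding to each piece a constant of absolute value at most $\eta$. Its pieces and levels are written $g_i'$ and $f_j'$.

Let $K\ge1$ be a Lipschitz constant for all pieces on a ball about the origin that contains $\Omega$. Choose $\kappa\ge1$ so that every quadratic level, with Hessian $M$ and projector $P$, satisfies

$$\|Ph\|^2\le\kappa\langle h,Mh\rangle\le\kappa^2\|h\|^2\quad\text{for all }h.$$

Set

$$C=8\kappa HK^2,\qquad \omega(t)=\max\{\|P_i(y-z)\|:\ y,z\in\Omega,\ \Delta_i(y,z)\le t,\ i\text{ any piece}\}.$$

By (2.2) and compactness, $\omega(t)\to0$ as $t\downarrow0$. None of these quantities changes when constants are added to the pieces.

The basic step moves two points toward each other by opposite displacements. A similar exchange underlies the proximity theorems for separable programs in [10].

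**Lemma 3.1.** *Let* (P′) *be an $\eta$-perturbation of* (P). *Let $x,z\in\Omega$, $1\le p\le k+1$ and $\sigma\ge\eta$, and let $J$ be a set of pieces. Suppose that*

$$\|P_i(x-z)\|\le\sigma\quad(i\in J),\qquad |f_j(x)-f_j(z)|\le\sigma\quad(j<p).$$

*Then at least one of the following holds.*

(a) *Some piece $i\notin J$ of a level $j<p$ satisfies $\|P_i(x-z)\|\le C\sigma+\omega(C\sigma)$.*

(b) *There is $u$, with $\|u\|\le4HK\sigma$ and $z+u,\ x-u\in\Omega$, such that the points*

$$x^\circ=\tfrac12(x+z+u),\qquad z^\circ=\tfrac12(x+z-u)$$

*satisfy $f'_j(x^\circ)\le f'_j(x)$ and $f_j(z^\circ)\le f_j(z)$ for all $j<p$.*

**Proof.** Consider the following system in $u$:

$$z+u\in\Omega,\qquad x-u\in\Omega,\qquad P_iu=P_i(x-z)\quad(i\in J),$$

$$g_i'(P_ix)+\langle a_i,z+u\rangle\le f_j'(x),\qquad g_i(P_iz)+\langle a_i,x-u\rangle\le f_j(z)\qquad(i\in J\cap T_j,\ j<p).$$

By (2.1), $u=x-z$ is a solution.

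At $u=0$ the conditions involving $\Omega$ hold, and the equations are violated by at most $\sigma$. The first inequality is violated by at most

$$g_i'(z)-f_j'(x)+g_i(P_ix)-g_i(P_iz)\le3\sigma+K\sigma\le4K\sigma,$$

and the same bound holds for the second. Lemma 2.1 gives a solution with $\|u\|\le4HK\sigma$.

For this $u$ and $i\in J\cap T_j$, $j<p$, the system says that $g_i'(z+u)\le f_j'(x)$ and $g_i(x-u)\le f_j(z)$. By convexity, $g'_i(x^\circ)\le f'_j(x)$ and $g_i(z^\circ)\le f_j(z)$.

Thus (b) can fail only at a piece $i\in T_j\setminus J$ with $j<p$. Suppose that $g_i'(x^\circ)>f_j'(x)$. Then

$$2\Delta_i(x,z+u)<g_i'(z+u)-f_j'(x)\le3\sigma+K\|u\|\le C\sigma.$$

Hence $\|P_i(x-z)\|\le\|u\|+\omega(C\sigma)$, which gives (a). If $g_i(z^\circ)>f_j(z)$, the same argument applies to $\Delta_i(z,x-u)$. ∎

For $0\le\eta\le1$, write $\bar\eta=\sqrt\eta$ if (P) has a quadratic level, and $\bar\eta=\eta$ otherwise. Put

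$$\Phi(t)=H\big(C^{k+1}t+\omega(C^{k+1}t)\big),$$

and let $\Phi^s$ be its $s$-fold composition, with $\Phi^0(t)=t$.

**Theorem 3.1.** *Let $\Omega$ be a polytope, let the pieces be faithfully convex, and let* (P) *have depth at most $s$. If $0\le\eta\le1$ and $x$ is $\eta$-optimal for an $\eta$-perturbation of* (P), *then*

$$\operatorname{dist}(x,Z)\le C^{k+1}\Phi^s(\bar\eta).$$

**Proof.** Let $z$ be the point of $Z$ nearest to $x$. We maintain an index $p$, a closed set $I\subset T^*$ and a number $\sigma\ge\bar\eta$. They are such that the hypotheses of Lemma 3.1 hold when $J$ consists of $I$ and the pieces of the quadratic levels before $p$. Initially $p=1$, $I=\bar\emptyset$ and $\sigma=\bar\eta$.

Suppose that alternative (a) holds. Its piece $i$ then lies in $T^*\setminus I$. We perform (2.3) and replace $\sigma$ by $H(C\sigma+\omega(C\sigma))$. By (2.4) the hypotheses still hold. We call this a *break*.

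Suppose that alternative (b) holds and $p\le k$. Since $x$ is $\eta$-optimal for (P′) and $z$ solves (P),

$$f_p'(x)\le f_p'(x^\circ)+\eta,\qquad f_p(z)\le f_p(z^\circ). \tag{3.2}$$

Convexity then gives $f'_p(x)\le f'_p(z+u)+2\eta$ and $f_p(z)\le f_p(x-u)$. Therefore

$$|f_p(x)-f_p(z)|\le K\|u\|+4\eta\le C\sigma.$$

If level $p$ is quadratic, with Hessian $M$ and projector $P$, then $f_p'-f_p$ is constant. The pairs $x,z$ and $x^\circ,z^\circ$ have the same midpoint, and $x^\circ-z^\circ=u$. Adding the two inequalities (3.2) thus gives

$$\langle x-z,M(x-z)\rangle\le\langle u,Mu\rangle+4\eta,$$

and so

$$\|P(x-z)\|\le\kappa\big(\|u\|+2\sqrt\eta\big)\le C\sigma.$$

Whether or not the level is quadratic, we may now replace $p$ by $p+1$ and $\sigma$ by $C\sigma$.

Finally, suppose that (b) holds and $p=k+1$. Then $z^\circ\in Z$, so

$$\|x-z\|\le\|x-z^\circ\|\le\tfrac12\|x-z\|+\tfrac12\|u\|.$$

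Hence $\|x-z\|\le\|u\|\le C\sigma$, and the process stops.

There are at most $s$ breaks, and $p$ increases $k$ times. After the $r$th break we therefore have $\sigma\le\Phi^r(\bar\eta)$. Since $\Phi$ is nondecreasing and $\Phi(t)\ge t$, the result follows. ∎

Passing a level costs only a constant factor. The modulus $\omega$ is composed once per break, however many levels there are.

**Corollary 3.1.** *Let* (P) *be a polynomial program of size at most $\ell$ and depth at most $s$, on $\Omega=[-R,R]^n$ with $R\ge2$. Under the hypotheses of Theorem* 3.1,

$$\operatorname{dist}(x,Z)\le R^{\ell^c}\,\bar\eta^{\,1/d^s}.$$

**Proof.** By (2.5) and Lemma 2.2 we may take $H,\kappa\le\Gamma$ and $K\le\Gamma R^d$. Also $\omega(t)\le\Gamma R^dt^{1/d}$ for all $t\geq 0$; for $t\ge1$ this follows from the diameter of $\Omega$. Hence there is $1\le B\le R^{\ell^c}$ such that $C^{k+1}\le B$ and $\Phi(t)\le Bt^{1/d}$ for $t\le1$.

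If $B^2\bar\eta^{1/d^s}\le1$, induction on $r\le s$ gives $\Phi^r(\bar\eta)\le B^2\bar\eta^{1/d^r}$, and Theorem 3.1 applies. Otherwise the assertion follows from $\operatorname{dist}(x,Z)\le2\sqrt n\,R$. ∎

The next result replaces priorities by weights. In part (b) the multipliers do not depend on the data.

**Corollary 3.2.** *Let $\Omega$ be a polytope, let the pieces be faithfully convex, and let $V\ge1$ bound every $|f_j|$ on $\Omega$.*

(a) *Suppose that $0<\gamma\le\frac12$ and $0<\lambda_{j+1}\le\gamma\lambda_j$ for all $j<k$, with $\lambda_1>0$. If $x\in\Omega$ minimizes $\sum_j\lambda_jf_j$ over $\Omega$ to within $\gamma\lambda_k$, then $x$ is $5V\gamma$-optimal.*

(b) *A point $a\in\Omega$ solves* (P) *if and only if the minimizer over $\Omega$ of*

$$\sum_{j=1}^k\gamma^jf_j(x)+\gamma^{k+1}\|x-a\|^2$$

*tends to $a$ as $\gamma\downarrow0$.*

**Proof.** (a) For $u$ as in (3.1),

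$$\lambda_p\big(f_p(x)-f_p(u)\big)\le\gamma\lambda_k+2V\sum_{j>p}\lambda_j\le(1+4V)\gamma\lambda_p.$$

(b) Append the level $\|x-a\|^2$. The only solution of the new program is the projection of $a$ on $Z$. By (a) and Theorem 3.1, the minimizers converge to it. ∎

**Remark 3.1.** The usual sequential method is covered too. Choose $b_1,b_2,\dots$ in turn, with $b_p$ between $\min\{f_p(u):u\in\Omega,\ f_j(u)\le b_j,\ j<p\}$ and that minimum plus $\eta$. Every $x\in\Omega$ with $f_j(x)\le b_j$ for all $j$ is then $\eta$-optimal. One tolerance therefore serves for all levels.

## 4. Bounds on optimal solutions

We now take $\Omega=R^n$ and polynomial pieces. The attainment statement in the next lemma is known [4], as is the device of discarding constraints along recession directions. What we need is that the lower bound is linear in $\beta$.

**Lemma 4.1.** *Let $J$ and $J_0\ne\emptyset$ be disjoint finite families of convex polynomials of size at most $\ell$. Let*

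$$D=\{x:g_i(x)\le b_i,\ i\in J\}\neq\emptyset,$$

*and let $\beta\ge1$ be an upper bound for the $b_i$. If $v=\inf_D\max_{i\in J_0}g_i$ is finite, then it is attained, and $v\ge-\Gamma\beta$.*

**Proof.** Choose a minimal set $J^*\subset J\cup J_0$ with the following property: for every right-hand side $b$, consistency of the inequalities $g_i\le b_i$, $i\in J^*$, implies consistency of the whole system. Put

$$N=\{h: P_ih=0,\ \langle a_i,h\rangle\le0\ \text{ for all } i\in J^*\}.$$

If some $h\in N$ had $\langle a_i,h\rangle<0$ for some $i\in J^*$, then moving far along $h$ would satisfy that inequality without affecting the validity of the others. This contradicts minimality. So $N$ is a subspace, and the pieces in $J^*$ are invariant under translation by $N$.

Let $t>v$, put $b_i=t$ for $i\in J_0$, and let $\beta'=\max(\beta,t)$. The subsystem $J^*$ has a solution $x\perp N$. By (2.5), $\Delta_i(0,x)\le\Gamma(\beta'+\|x\|)$ for $i\in J^*$. Lemma 2.2(b) and (2.1) then give

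$$\|P_ix\|\le\Gamma(\beta'+\|x\|)^{1/2},\qquad \langle a_i,x\rangle=g_i(x)-g_i(P_ix)\le\beta'+\Gamma(1+\|P_ix\|).$$

Apply Lemma 2.1 to the system $P_iu=P_ix$, $\langle a_i,u\rangle\ge\langle a_i,x\rangle$, $i\in J^*$. Each solution has $x-u\in N$, and hence $\|x\|\le\|u\|$. It follows that

$$\|x\|\le\Gamma\beta'+\Gamma(\beta'+\|x\|)^{1/2},$$

and so $\|x\|\le\Gamma\beta'$.

Letting $t\downarrow v$, we obtain a solution $x$ of the subsystem for $t=v$, with $\|x\|\le\Gamma\max(\beta,v)$. Thus the whole system is consistent for $t=v$, and $v$ is attained.

The set $J^*$ contains some $i\in J_0$, since otherwise the system would be consistent for every $t$. If $v\le0$, then $v\ge g_i(x)\ge-\Gamma\beta$ by (2.5). ∎

In particular, $Z$ is empty exactly when some level is unbounded below on the nonempty solution set of its predecessors.

**Theorem 4.1.** *Let* (P) *be a polynomial program on $R^n$ of size at most $\ell$ and depth at most $s$. If $Z\ne\emptyset$, then its least-norm point $z$ satisfies*

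$$\|z\|\le2^{\,d^{2s}\ell^c}.$$

**Proof.** Append the quadratic level $\|x\|^2$, so that $z$ is the only solution. We maintain three objects:

- a set $D\ni z$ given by inequalities $g(x)\le b$, where each $g$ is a piece in $T^*$ or an *auxiliary* linear function, whose coefficient vector is, up to sign, some $a_i$ or a row of some $P_i$;
- a closed set $I\subset T^*$;
- a number $\sigma\ge1$ that bounds all the numbers $|b|$, and also $\|P_iz\|$ and $|g_i(P_iz)|$ for $i\in I$.

Initially $D=R^n$, $I=\bar\emptyset$ and $\sigma=2^\ell$. The auxiliary functions have size at most $\ell^c$, so Lemma 4.1 applies to them with a larger $\Gamma$.

Given $D$, $I$ and $\sigma$, consider the equations $P_iy=P_iz$, $i\in I$, together with those inequalities of $D$ that are auxiliary or belong to $I$. By (2.1) this is a linear system, and $z$ solves it. Lemma 2.1 gives a solution $y$ with $\|y\|\le2H\sigma$. Put $w=\frac12(y+z)$.

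Say that there is a *break* if

$$g_i(z)\le b\le g_i(w)\quad\text{for some } i\in T^*\setminus I\text{ and some } b\ge-\sigma. \tag{4.1}$$

In that case

$$2\Delta_i(y,z)\le g_i(y)-b\le\Gamma\sigma^d,$$

and Lemma 2.2(b) gives $\|P_iz\|\le\Gamma\sigma^d$. By (2.4) and (2.5), we may perform (2.3) and replace $\sigma$ by $\Gamma\sigma^{d^2}$. We then choose $y$ again, and repeat until there is no break.

When there is no break, $w\in D$. Indeed, $w$ satisfies the auxiliary inequalities and those in $I$ by convexity, and violating any other would give (4.1). We then have two estimates.

(A) *Let $f$ be a nonquadratic level or an auxiliary function. If $z$ minimizes $f$ on $D$, then $|f(z)|\le\Gamma\sigma$.*

The lower bound is Lemma 4.1. Suppose that $f(z)>0$. Since $w\in D$, some piece $g$ of $f$ has $g(w)\ge f(z)\ge g(z)$. There is no break, so $g$ is auxiliary or belongs to $I$. Convexity and (2.1) now give

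$$f(z)\le g(y)=g(Pz)+\langle a,y\rangle\le\Gamma\sigma,$$

where $P$ and $a$ are associated with $g$.

(B) *Let $f$ be a quadratic level, with associated $P$ and $a$. If $z$ minimizes $f$ on $D$, then $\|Pz\|\le\Gamma\sigma$.*

From $f(z)\le f(w)$ we get $f(z)\le f(y)\le\Gamma\sigma^2$. Moreover, $z$ minimizes $\langle a,\cdot\rangle$ on $D\cap\{x:Px=Pz\}$. So Lemma 4.1 gives $\langle a,z\rangle\ge-\Gamma(\sigma+\|Pz\|)$. By (2.1) and Lemma 2.2(a),

$$\Gamma^{-1}\|Pz\|^2-\Gamma(\sigma+\|Pz\|)\le f(z)\le\Gamma\sigma^2,$$

which proves (B).

We now go through the levels in order, with $D=Z_{p-1}$ on arrival at level $p$. Before each use of (A) or (B), we carry out breaks until none remains.

If level $p$ is not quadratic, we use (A), add the inequalities $g_i\le v_p$ for $i\in T_p$, and multiply $\sigma$ by $\Gamma$.

If level $p$ is quadratic, it is constant on the convex set $Z_p$. By (2.2), $Z_p$ is then the set of minimizers of $\langle a,\cdot\rangle$ on $Z_{p-1}\cap\{x:Px=Pz\}$. We use (B), add the equations $Px=Pz$ as pairs of inequalities, and multiply $\sigma$ by $\Gamma$. We then use (A) for $\langle a,\cdot\rangle$, add $\langle a,x\rangle\le\langle a,z\rangle$, and multiply $\sigma$ by $\Gamma$ again.

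At the last level $P$ is the identity, so in the end $\|z\|\le\sigma$. There have been at most $2k+2$ multiplications and at most $\min(s,n)$ breaks. Hence

$$\log_2\sigma\le d^{2s}\big(\ell+(2k+2+n)\log_2\Gamma\big).\qquad∎$$

## 5. Solution in polynomial time

We use one algorithmic result [9, Theorem 4.3.13]. A convex function given by an approximate evaluation oracle can be weakly minimized, in oracle-polynomial time, over a centered convex body given by a weak membership oracle.

On the cube $[-R,R]^n$, this yields a rational point of the cube whose value is within $\varepsilon$ of the minimum. The time is polynomial in $n$, $\log R$, $\log(1/\varepsilon)$, and the logarithms of bounds for the function and its Lipschitz constant near the cube.

**Theorem 5.1.** *Let* (P) *be a convex polynomial program on $R^n$ of size at most $\ell$, degree at most $d$ and depth at most $s$. Suppose that these bounds are given, and that an oracle evaluates each $f_j$ at rational points to any requested accuracy. There is a deterministic algorithm which, given $\delta=2^{-t}$ with $t$ a positive integer, does one of the following:*

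(i) *it reports, correctly, that* (P) *has no solution; or*

(ii) *it returns a rational point within distance $\delta$ of the least-norm solution, and rational numbers within $\delta$ of $v_1,\dots,v_k$.*

*The number of bit operations and oracle calls is polynomial in $\ell$, $d^s$ and $\log(1/\delta)$.*

If the pieces are listed explicitly, with rational coefficients in binary and exponents in unary, then $\ell$ may be taken to be the input length and the oracle runs in polynomial time.

**Proof.** Let $R\ge4$ be a power of two that is at least four times the bound in Theorem 4.1, with $\log_2R\le d^{2s}\ell^c$. Append the quadratic level $f_{k+1}=\|x\|^2$, which does not change the depth. Let $z_R$ be the unique solution of the resulting program on $\Omega=[-R,R]^n$.

If $Z\ne\emptyset$, then $z_R$ is the least-norm point of $Z$, and $\|z_R\|_\infty\le R/4$.

If $Z=\emptyset$, then some $u\in R^n$ is lexicographically better than $z_R$ for $(f_1,\dots,f_k)$. By convexity, so is every point of the segment $(z_R,u]$. Hence $z_R$ lies on the boundary of $\Omega$, that is, $\|z_R\|_\infty=R$.

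On $\Omega$ we may take $K$ and $V$ to be $\Gamma R^d$. Choose $\eta\in(0,1)$ so small that the bound in Corollary 3.1, for the enlarged program, is at most $\delta/(2K)$. Choose a power of two $\gamma\le\eta/(5V)$. This can be done with

$$\log_2(1/\gamma)\le d^{3s}\ell^c+2d^s\log_2(1/\delta).$$

Now compute $x\in\Omega$ that minimizes

$$W=\sum_{j=1}^{k+1}\gamma^jf_j$$

over $\Omega$ to within $\gamma^{k+2}$. By the result quoted above, this takes the stated time. By Corollary 3.2(a), $x$ is $\eta$-optimal, and so $\|x-z_R\|\le\delta/(2K)$.

If $\|x\|_\infty>R/2$, report that there is no solution. Otherwise return $x$, together with the values $f_j(x)$ computed to accuracy $\delta/2$. ∎

The algorithm is thus a single minimization of a weighted sum over a cube. We first apply it to the ordinary program.

**Corollary 5.1.** *Let $f,g_1,\dots,g_m$ be explicitly given rational convex polynomials of degree at most $d$. Suppose that the system $g_i(x)\le0$ is consistent, and that a bound $s$ on the depth of $g_1,\dots,g_m$ is given. In time polynomial in the input length, $d^s$ and $\log(1/\delta)$, one can decide whether*

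$$\text{minimize } f(x),\quad\text{subject to } g_i(x)\le0,\ i=1,\dots,m,$$

*is bounded below. If it is, one can compute its optimal value and its least-norm optimal solution to within $\delta$. If all the $g_i$ are affine, the point returned can be made exactly feasible.*

**Proof.** Apply Theorem 5.1 to $f_1=\max(0,g_1,\dots,g_m)$ and $f_2=f$. The depth is at most $s+1$, and finite infima are attained by Lemma 4.1.

For affine constraints, project the output onto the feasible polyhedron. This takes polynomial time [13] and does not increase the distance to the solution. ∎

The number of nonlinear constraints is always a valid choice of $s$. If every nonlinear constraint is strictly convex, then $s=1$ is valid however many there are.

The next corollary uses both the freedom in $k$ and the freedom in the number of pieces. A *lexicographic min-max* solution for $\varphi_1,\dots,\varphi_r$ minimizes the largest of these functions, then the second largest, and so on.

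**Corollary 5.2.** *Let $\varphi_1,\dots,\varphi_r,g_1,\dots,g_m$ be explicitly given rational convex polynomials of degree at most $d$, and let a bound $s$ on their joint depth be given. Suppose that the system $g_i(x)\le0$ is consistent. In time polynomial in the input length, $d^s$ and $\log(1/\delta)$, one can decide whether a lexicographic min-max solution subject to this system exists. If so, one can approximate the least-norm such solution to within $\delta$.*

**Proof.** Let $f_1=\max(0,g_1,\dots,g_m)$. As in [14], let $f_{j+1}$ be the sum of the $j$ largest of the $\varphi_i$. Lexicographic minimization of these sums is equivalent to the min-max problem, and they can be evaluated by sorting.

The pieces of $f_{j+1}$ are the sums of $j$ distinct functions $\varphi_i$, so they have polynomial size. The lineality space of such a sum is the intersection of those of its terms. From each sum in a strictly decreasing chain we can select a term responsible for the decrease, and the selected terms form a strictly decreasing chain. So the depth is at most $s$, and Theorem 5.1 applies. ∎

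**Remark 5.1.** If $Z$ is nonempty and bounded, appending the levels $x_1,\dots,x_n$ selects an extreme point of $Z$ without changing the depth. An extreme optimal solution can therefore be approximated within the same time bound.

## 6. Examples

**Example 6.1.** The exponent $1/d^s$ in Corollary 3.1 cannot be improved. This example is taken from [6]. Let $d$ be even, and on a cube in $R^s$ take the single level

$$f_1(x)=\max\big(0,\ x_1^d,\ x_2^d-x_1,\ \dots,\ x_s^d-x_{s-1}\big).$$

The depth is $s$ and $Z=\{0\}$. For $0<t<1$, the point $(t^{d^{s-1}},\dots,t^d,t)$ is $t^{d^s}$-optimal, and its distance from $Z$ is at least $t$.

**Example 6.2.** The running time in Theorem 5.1 must grow at least like $d^s$. For even $d$, Khachiyan's system

$$x_0\ge2,\qquad x_j\ge x_{j-1}^d,\quad j=1,\dots,s,$$

has depth $s$, and each of its solutions has $x_s\ge2^{d^s}$. Writing down an approximate solution in binary takes about $d^s$ digits.

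**Example 6.3.** Quadratic levels were omitted from the depth, but single polynomials of arbitrary degree cannot be omitted. Let

$$F(x,y)=x^8-x^6y+x^4y^2+y^4.$$

Then

$$F_{yy}=2x^4+12y^2,\qquad F_{xx}=x^2(56x^4-30x^2y+12y^2)\ge37x^6.$$

By the Cauchy–Schwarz inequality,

$$F_{xy}^2=x^6(8y-6x^2)^2\le24x^6F_{yy}.$$

So $F$ is convex. For fixed $x$, its minimizer in $y$ is $\rho x^2$, where $4\rho^3+2\rho=1$ and hence $\frac13<\rho<1$.

Consider the unconstrained program with levels

$$(x_0-6)^2,\ \ F(x_0,x_1),\ \ \dots,\ \ F(x_{r-1},x_r).$$

Its solution satisfies $\rho x_j=(\rho x_{j-1})^2$ and $\rho x_0>2$. Thus $x_r>2^{2^r}$.

**Example 6.4.** Large depth causes difficulty even when all solutions are small. We use amplification by repeated square roots, as in [8].

Given positive integers $\alpha_1,\dots,\alpha_r,b$, put $U=b+\sum\alpha_i$ and $N=r+\lceil\log_2\log_2U\rceil$. Subject to

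$$x_i^2\le\alpha_i,\qquad t\ge0,\qquad t\ge b-\sum x_i,\qquad w_1^2\le t,\qquad w_{j+1}^2\le w_j\quad(j<N),$$

first minimize $t$ and then maximize $w_N$. The optimal $t$ is $\max(0,\,b-\sum\sqrt{\alpha_i})$, and the optimal $w_N$ is $t^{2^{-N}}$.

If $t>0$, then $t$ is an algebraic integer with at most $2^r$ conjugates, each of modulus at most $U$. So $t\ge U^{-2^r}$ and $w_N\ge\frac12$. If $t=0$, then $w_N=0$.

Approximating an optimal solution to within $\frac15$ therefore decides whether $\sum\sqrt{\alpha_i}\ge b$, which is the square-root sum problem. All coordinates of optimal solutions are at most $U$ in absolute value.

**Example 6.5.** Faithful convexity cannot be dropped from Theorem 3.1. On $\Omega=[0,1]^3$ let

$$g(x)=\sqrt{4x_2^2+(x_1-x_3)^2}-x_1-x_3.$$

This function is convex but not faithfully convex, and $g(x)\le0$ means $x_2^2\le x_1x_3$. Take the levels

$$\max(0,g),\quad x_1,\quad -x_2,\quad x_3.$$

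Then $Z=\{0\}$. For $0<t<1$ the point $(t^2,t,1)$ is $t^2$-optimal, yet its distance from $Z$ exceeds $1$.
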